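# Rare Transitions Sharpen Granger Causality: Edgewise Rates for the Convex Mixture Transition Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tank, Li, Fox and Shojaie estimate a mixture transition distribution (MTD) with $s$ parents among $d$ series at the rate $c^{-1}s\sqrt{\log d\,\log^3T/T}$, where $c$ bounds the nonzero transition probabilities from below. They assume ergodicity, a spectral gap and a compatibility condition. We show that small transition probabilities are in fact an advantage. A polynomial-time convex procedure with no tuning parameter removes the factor $c^{-1}\log^{3/2}T$, up to an iterated logarithm, and in an MTD network it needs none of these assumptions. It also gives simultaneous finite-sample confidence intervals for all Granger effects. If a transition has probability at most $a$ during an unknown constant fraction of the informative times, the corresponding interval has length of order
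$$\sqrt{aL/T}+\min\{\sqrt s\,L/T,\ (L/T)^{3/4}\},\qquad L\asymp\log d+\log\log T .$$
A lower bound shows that each of these three regimes is optimal.

**Key words.** Granger causality, categorical time series, mixture transition distribution, confidence sets, rare events

## 1. Introduction.

One time series Granger causes another when its past helps to forecast the other [7]. For categorical series, the MTD model of Raftery [16] expresses this through one table of transition weights for each ordered pair of series. Tank, Li, Fox and Shojaie [18] made the model convex and identifiable. Their main statistical result [18, Theorem 6.1] bounds the total error of the group lasso likelihood estimator by
$$O_p\left(\frac{s}{c\,\phi^2}\sqrt{\frac{\log d\,\log^3T}{T}}\right).\tag{1.1}$$
Here $\phi$ is a compatibility constant, and every nonzero transition probability is at least $c$. The chain must be ergodic with a sufficient pseudo spectral gap, and the bound must itself be of smaller order than $c$.

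Related guarantees have similar features. Hall et al. [8] and Zheng et al. [19] bound aggregate errors in autoregressions with logistic links. For independent mixture data, Dalalyan and Sebbar [3] obtain the rate $s\sqrt{\log d/T}$, with constants that diverge as the component densities approach zero. Ost and Takahashi [15] select lags in stationary MTD chains with full support. Their thresholds adapt to the local variance, but they condition on complete configurations of a small candidate set. Bresler et al. [1] show that Ising graphs can be learned from their dynamics without mixing.

Small probabilities should make estimation easier. If an event almost never occurs in some contexts, a weak cause of that event is conspicuous there. The difficulty is that these *quiet* contexts depend on the unknown parameter, and the event may be common overall.

We construct a confidence polytope that finds and uses the quiet contexts. It has three properties.

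1. Its point of smallest group norm satisfies (1.1) with $c^{-1}\sqrt{\log d\log^3T}$ replaced by $\sqrt L$. No ergodicity, spectral gap or lower bound $c$ is needed.
2. In an MTD network, each Granger effect obeys its own error bound, with no compatibility or sparsity assumption. Quiet contexts improve this bound from $\sqrt{L/T}$ to as little as $\sqrt s\,L/T$.
3. The resulting rate is optimal, including the terms that account for locating the quiet contexts.

The construction draws on several earlier ideas. Minimizing a norm under moment constraints is the Dantzig selector [2], which was extended to instruments and confidence sets in [6]. Data-driven martingale tolerances appear in [9], and matching counts on many subsets is the idea behind multicalibration [10]. We isolate one cause through its own conditional law, as in [17], using overlap weights [13]. The quiet contexts are found by multiplicative updates, analyzed with the entropy potential of [12, 14]. Training learners on successively smaller regions is reminiscent of [4]. The new steps are a cascade of learners whose errors contract from one probability scale to the next, and an argument that turns count constraints into variance-sensitive bounds for single edges.

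Section 2 gives the model, Section 3 the procedure and Section 4 the results. All proofs are in the Supplementary Materials.

## 2. Categorical Time Series and the MTD Model.

We observe $x_0,\dots,x_{T+1}\in[m]^d$ with $T\ge2$, and write $\mathcal A_t=\sigma(x_0,\dots,x_t)$. The number of categories $m\ge2$ is fixed. Constants $C,C_1,\dots$ depend only on $m$.

Let $\mathcal B$ be the set of nonnegative parameters $\beta=(\mathbf z^0,\mathbf Z^1,\dots,\mathbf Z^d)$, with $\mathbf z^0\in\mathbb R^m$ and $\mathbf Z^j\in\mathbb R^{m\times m}$, such that
$$\mathbf 1^\top\mathbf Z^j=\gamma_j\mathbf 1^\top,\qquad \mathbf 1^\top\mathbf z^0+\sum_j\gamma_j=1 .$$
Put $D=1+dm$, and let $X_t\in\{0,1\}^D$ list the constant $1$ and the indicators $1\{x_{jt}=k\}$. Let $\beta_l\in\mathbb R^D$ list $\mathbf z^0_l$ and the entries $\mathbf Z^j_{lk}$ in the same order. Then
$$\beta_l\ge0,\qquad \|\beta_l\|_1\le m\qquad(\beta\in\mathcal B).\tag{2.1}$$

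Fix a target series $i$ and set $Y_{tl}=1\{x_{i,t+1}=l\}$. Our standing assumption is that, for some $\beta^*\in\mathcal B$,
$$P_{tl}:=\mathbb E[Y_{tl}\mid\mathcal A_t]=X_t^\top\beta_l^*.\tag{2.2}$$
By [18, Theorem 1], we may take $\beta^*$ to be *reduced*, meaning that every row of every $\mathbf Z^{*j}$ contains a zero. The Granger causes of series $i$ are then $S=\{j:\mathbf Z^{*j}\ne0\}$. Put $s=\max(|S|,1)$.

As in [18], the penalty and the loss are
$$\Omega(\beta)=\sum_j\|\mathbf Z^j\|_F,\qquad \tilde\Omega(\beta)=\|\mathbf z^0\|_1+\Omega(\beta).$$
We write $\Omega_S$ and $\Omega_{S^c}$ for the partial sums. For $e=(j,l,k,k')$ with $k\neq k'$, the *Granger effect*
$$\theta_e(\beta)=\mathbf Z^j_{lk}-\mathbf Z^j_{lk'}$$
is the change in the probability of category $l$ when series $j$ moves from $k'$ to $k$.

Some results also use the model for the candidate cause.

**Condition $(\mathrm M_j)$.** There is $\beta^{(j)}\in\mathcal B$ such that, for all $t$ and $k$,
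$$\pi_{jt}(k):=\mathbb P\big(x_{jt}=k\mid\mathcal A_{t-1},(x_{j't})_{j'\ne j}\big)=X_{t-1}^\top\beta^{(j)}_k .$$

In an *MTD network*, the model of [18], every series follows an MTD and the series are conditionally independent given the past. There $(\mathrm M_j)$ holds for all $j$, whatever the initial distribution.

## 3. Granger Causality Selection by Count Constraints.

Fix a level $\alpha\in(0,1)$, and set
$$R=\lceil\log_2T\rceil,\qquad L=\log\big(8m^3dD(R+1)^3/\alpha\big).$$

### 3.1. Locating the quiet times.

For each category $l$ and all integers $0\le r\le R$ and $1\le q\le R$, Algorithm 3.1 produces a *gate* $\Gamma_t\in\{0,1\}$. The gate is meant to be open when $P_{tl}$ is at most of order $4^{-r}$. Each stage learns only from the times admitted by the preceding stage. For $r=0$ the gate is always open.

**Algorithm 3.1** (Gate with indices $l,r,q$).

For $h=1,\dots,r$, set $a_h=4^{-h}$ and $\eta_h=2^{h-r-q}$, and initialize $\omega^{(h)}=\mathbf 1/D\in\mathbb R^D$. For each $t=1,\dots,T$, set $\Gamma_t^{(0)}=1$ and perform the following steps for $h=1,\dots,r$.

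1. Compute $F=X_t^\top\omega^{(h)}$ and set $\Gamma_t^{(h)}=\Gamma_t^{(h-1)}1\{F\le2\}$.
2. If $\Gamma_t^{(h-1)}=1$, put $g=(Y_{tl}-a_hF)/(1+F)$ and multiply each coordinate $\omega_u^{(h)}$ by $1+\eta_hgX_{tu}$.
3. If $\|\omega^{(h)}\|_1>m/a_h$, rescale $\omega^{(h)}$ to have norm $m/a_h$.

The output is $\Gamma_t=\Gamma_t^{(r)}$.

Put $K=1536$, a constant used only in the analysis. With $b=4^{-r}$, we measure the error of the gate by
$$\mu_t=\Gamma_tP_{tl}1\{P_{tl}>Kb\}+b(1-\Gamma_t)1\{P_{tl}\le b\}.\tag{3.1}$$

**Lemma 3.1.** *There is $\epsilon_0>0$, depending only on $m$, with the following property. If $r\ge1$ and $\epsilon=2^{-q}\le\epsilon_0$, then with probability at least $1-re^{-L}$,*
$$\sum_{t=1}^T\mu_t\le C\left(\epsilon bT+\frac{\min(s,1/b)\,L}{\epsilon}\right).$$

The lemma makes no assumption about the covariates.

### 3.2. The confidence polytope.

The gate $\Gamma_t$ is a function of $x_0,\dots,x_t$. For any such function, a superscript $j\to k$ denotes its value after the single entry $x_{jt}$ is replaced by $k$.

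For each gate, with its category $l$, and for all $j$, $k\ne k'$ and $u\in[D]$, define
$$I_t=\Gamma_t^{j\to k}\,\Gamma_t^{j\to k'}\,1\{x_{jt}=k\}\,X_{t-1,u}.$$
The last factor looks one step further back than the model (2.2) does. Let $\mathcal C$ consist of the $\beta\in\mathcal B$ that satisfy, for all these choices,
$$\left|\Big(\sum_{t=1}^TI_tX_t^\top\beta_l\Big)^{1/2}-\Big(\sum_{t=1}^TI_tY_{tl}\Big)^{1/2}\right|\le3\sqrt L.\tag{3.2}$$
Each constraint amounts to two linear inequalities, and there are $O(d^2\log^2T)$ of them. Define
$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathcal C}\Omega(\beta),\qquad \hat S=\{j:\text{no }\beta\in\mathcal C\text{ has }\mathbf Z^j=0\}.$$
If $\mathcal C$ is empty, $\hat\beta$ is arbitrary.

The gates are computed in polynomial time, and $\hat\beta$ solves a second-order cone program. The set $\hat S$ and the intervals $\theta_e(\mathcal C)$ are found by linear programming. The only input besides the data is $\alpha$.

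## 4. Estimation Consistency.

### 4.1. Upper bounds.

For $\Delta=(\Delta^0,\Delta^1,\dots,\Delta^d)$, let $\sigma^2(\Delta)=T^{-1}\sum_{t,l}(X_t^\top\Delta_l)^2$. Let $\mathcal K$ be the cone on which every row of every $\Delta^j$, $j\geq1$, has both a nonnegative and a nonpositive entry. It contains all differences of reduced parameters. Define
$$\hat\phi^2=\inf\big\{s\,\sigma^2(\Delta):\ \Delta\in\mathcal K,\ \|\Delta^0\|_1+\Omega_S(\Delta)=1,\ \Omega_{S^c}(\Delta)\le1\big\}.$$
A restriction such as $\Delta\in\mathcal K$ is needed both here and in [18, (SM3.35)]. Without it, moving a constant from a row of an active block to the intercept makes the infimum zero.

Under $(\mathrm M_j)$, for $e=(j,l,k,k')$ and $a\in[0,1]$, define
$$\varphi_e(a)=\frac1T\sum_{t=1}^T\pi_{jt}(k)\pi_{jt}(k')\,1\big\{\max(P_{tl}^{j\to k},P_{tl}^{j\to k'})\le a\big\}.$$
This is the fraction of quiet times, each weighted by the chance that the cause could have taken either value. With $\tau_a=\sqrt{L/T}/\varphi_e(a)$, put
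$$\delta_e=\inf_{0\le a\le1}\left[\frac{L}{\varphi_e(a)\,T}\Big(a+\min\{1,\ \tau_a,\ s\tau_a^2\}\Big)\right]^{1/2},\tag{4.1}$$
where the bracket is infinite if $\varphi_e(a)=0$. Let $\delta_j$ be the largest $\delta_e$ among the effects of series $j$.

**Theorem 4.1.** *Assume (2.2). With probability at least $1-\alpha$, all of the following hold.*

*(a) $\beta^*\in\mathcal C$.*

*(b) The total error satisfies*
$$\tilde\Omega(\hat\beta-\beta^*)\le\frac{48m^2s}{\hat\phi^2}\sqrt{\frac LT}.$$

*(c) For every $j$ satisfying $(\mathrm M_j)$ and every effect $e$ of series $j$,*
$$\sup_{\beta\in\mathcal C}|\theta_e(\beta)-\theta_e(\beta^*)|\le C\delta_e .$$

*(d) If $(\mathrm M_j)$ holds for all $j\in S$, then*
$$\tilde\Omega(\hat\beta-\beta^*)\le C\Big(\sqrt{L/T}+\sum_{j\in S}\min(\gamma_j^*,\delta_j)\Big).$$

Part (b) improves (1.1) in the setting of [18]. The seminorm $\tilde\tau$ used there weights the terms of $\sigma^2$ by $P_{tl}\le1$, so $\hat\phi$ is at least the compatibility constant of $\tilde\tau$. Under the assumptions of that paper, the latter is at least a constant multiple of $\phi$ with probability tending to one [18, Lemma SM3.3].

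Part (d) dispenses with compatibility. Taking $a=1$ already gives $\delta_e\le\sqrt{2L/(\varphi_e(1)T)}$, which involves only the randomness of the cause itself.

Part (c) contains the gain from rare transitions. If $\varphi_e(a)$ is bounded below, then
$$\delta_e\lesssim\sqrt{\frac{aL}{T}}+\min\left\{\frac{\sqrt s\,L}{T},\ \Big(\frac LT\Big)^{3/4}\right\}.\tag{4.2}$$

**Corollary 4.2.** *On the event of Theorem 4.1, $\hat S\subseteq S$. Moreover, $\hat S$ contains every $j$ that satisfies $(\mathrm M_j)$ and has an effect with $|\theta_e(\beta^*)|>C\delta_e$.*

For example, let the other series be independent fair coins, and let
$$P_{t1}=c+\tfrac12\,1\{x_{1t}=1\}+\theta\,1\{x_{2t}=1\}$$
with $c$ and $\theta$ small. Category 1 occurs about a quarter of the time, so it is not rare overall. Taking $a=c+\theta$ shows that series 2 is selected once $\theta\gtrsim\sqrt{cL/T}+L/T$. This threshold improves as $c\to0$, whereas (1.1) diverges.

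### 4.2. Optimality.

Write $e_j=(j,1,1,2)$.

**Theorem 4.3.** *There are absolute constants $c_0,d_0>0$ for which the following holds. Let $d\ge d_0$, $T\ge\log d$, $a\in[0,1]$ and $\nu\in(0,1/2]$, and let $1\le s_0\le d^{1/3}$ be an integer. Put*
$$\lambda=\sqrt{\frac{\log d}{T}},\qquad \rho=\min\left\{1,\ \Big[\frac{\lambda^2}{\nu}\big(a+\min\{\lambda,s_0\lambda^2\}\big)\Big]^{1/2}\right\}.$$
*There are a set $J$ of series and finite families $\mathcal H_0,\mathcal H_1$ of MTD networks, all with $|S|\le s_0+1$, such that:*

1. *Under each member of $\mathcal H_0$, we have $J\cap S=\emptyset$, and $\min_{j\in J}\varphi_{e_j}(a)\ge\nu/8$ with probability at least $1-e^{-T/8}$.*
2. *Under each member of $\mathcal H_1$, we have $\theta_{e_j}(\beta^*)\ge c_0\rho$ for some $j\in J$.*
3. *For every test of $\mathcal H_0$ against $\mathcal H_1$, the two maximal error probabilities sum to at least $0.9$.*

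*Consequently, consider any confidence set with coverage $0.9$ over MTD networks. Under some member of $\mathcal H_0$, with probability at least $0.8$, it contains a parameter whose effect $e_j$ is in error by at least $c_0\rho$ for some $j\in J$.*

For fixed $\alpha$ and $d\ge\log T$, we have $L\asymp\log d$. In the range of Theorem 4.3, the rate (4.2) is therefore optimal up to constants in all of $a$, $s$, $d$ and $T$. When $a$ is the dominant term in (4.1), the dependence on $\varphi_e(a)$ is optimal too.

## 5. Discussion.

The precision attainable for a Granger effect is governed by the contexts in which the target event is least likely. Not knowing these contexts has the same cost as raising their probability by $\min\{sL/T,\sqrt{L/T}\}$, and this cost is achieved in polynomial time. Replacing $\alpha$ by $\alpha/d$ gives all the conclusions simultaneously for the whole network.

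The results concern a new convex estimator. They make no claim about the penalized likelihood estimator of [18], although minimizing that objective over $\mathcal C$ inherits Theorem 4.1(c). We have not optimized the constants or their dependence on $m$. We also do not claim that the second term in (4.1) has the best dependence on $\varphi_e(a)$ as $\varphi_e(a)\to0$.

# SUPPLEMENTARY MATERIALS

## SM1. Useful Lemmas.

The first lemma is a standard martingale bound of the type in [5].

**Lemma SM1.1.** *Let $(\mathcal F_t)$ be a filtration, let $\xi_t$ be $\mathcal F_{t+1}$-measurable for $1\le t\le T$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.*

*(i) If $\eta>0$ and $|\eta\xi_t|\le1$, then with probability at least $1-e^{-L}$,*
$$\sum_t\xi_t\le\sum_t(\mathbb E_t\xi_t+\eta\,\mathbb E_t\xi_t^2)+L/\eta .$$

*(ii) If $\xi_t\in[0,1]$, put $A=\sum_t\xi_t$ and $B=\sum_t\mathbb E_t\xi_t$. Then $|\sqrt A-\sqrt B|\le3\sqrt L$ with probability at least $1-2(R+1)e^{-L}$.*

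*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, the variable $\exp\sum_t(\eta\xi_t-\eta\mathbb E_t\xi_t-\eta^2\mathbb E_t\xi_t^2)$ has mean at most one. Markov's inequality gives (i).

For (ii), apply (i) to $\pm\xi_t$ with $\eta=1,2^{-1},\dots,2^{-R}$. This gives $|A-B|\le\eta B+L/\eta$ for all these $\eta$. If $B\le L$, take $\eta=1$ to get $|\sqrt A-\sqrt B|\le\sqrt{|A-B|}\le\sqrt{2L}$. Otherwise $2^{-R}\le\sqrt{L/B}<1$. The largest grid value $\eta\le\sqrt{L/B}$ then gives $|A-B|\le3\sqrt{BL}$, and we divide by $\sqrt A+\sqrt B$. ∎

The second lemma shows that nonnegative mixing preserves closeness of square roots.

**Lemma SM1.2.** *Let $A_u,B_u,b_u\ge0$, with $\sum_ub_u\le m$ and $|\sqrt{A_u}-\sqrt{B_u}|\le z$ for all $u$. Then*
$$\Big|\Big(\sum_ub_uA_u\Big)^{1/2}-\Big(\sum_ub_uB_u\Big)^{1/2}\Big|\le z\sqrt m .$$

*Proof.* Apply the reverse triangle inequality to the vectors $(\sqrt{b_uA_u})_u$ and $(\sqrt{b_uB_u})_u$. ∎

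## SM2. Proofs of Results in Section 3.

*Proof of Lemma 3.1.* Drop the index $l$, put $a_0=1$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal A_t]$. Define
$$E_h=\sum_t\Gamma_t^{(h)}P_t1\{P_t>Ka_h/4\},\qquad M_h=\sum_t\big(\Gamma_t^{(h-1)}-\Gamma_t^{(h)}\big)1\{P_t\le a_h\}.$$
Then $E_0=0$ and
$$\sum_t\mu_t\le E_r+b\sum_{h=1}^rM_h.\tag{SM2.1}$$

Fix a stage $h$, and write $a=a_h\le1/4$ and $\eta=\eta_h\le\epsilon_0$. We compare its weights $\omega$ with the truncated vector
$$\bar\omega_u=\min(\beta^*_{lu}/a,\ K).$$
By (2.1) and sparsity,
$$\|\bar\omega\|_1\le\min\{m/a,\ K(1+ms)\}\le C\min(s,1/b).$$
The potential
$$\Phi(\omega)=\sum_u\big\{\bar\omega_u\log(\bar\omega_u/\omega_u)-\bar\omega_u+\omega_u\big\}$$
is nonnegative. Its initial value satisfies
$$\Phi_0\le\|\bar\omega\|_1\log(KD)+1\le C\min(s,1/b)L .$$
If Step 3 divides $\omega$ by $y>1$, it changes $\Phi$ by $\|\bar\omega\|_1\log y-(y-1)m/a\le0$.

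Consider a time with $\Gamma_t^{(h-1)}=1$, and put $p=P_t/a$ and $U=X_t^\top\bar\omega$. We have $-a\le g\le1$ and $aF\le m$. Step 2 changes $\Phi$ by
$$\eta gF-U\log(1+\eta g).\tag{SM2.2}$$
We bound this by $\eta\xi_t$, where $|\xi_t|\le C$, in two cases. Throughout, $\epsilon_0$ is taken sufficiently small.

**Case 1: $p\le K$.** No active coordinate is truncated, so $U=p$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we may take
$$\xi_t=g(F-p)+\eta Kg^2 .$$
This is bounded because $|F-p|\le K(1+F)$ and $aF\le m$.

Put $H=a(F-p)^2/(1+F)$. Then $\mathbb E_t[g(F-p)]=-H$. From $\mathbb E_tg^2\le(P_t+a^2F^2)/(1+F)^2$ we also get
$$\mathbb E_tg^2\le(K+1)a,\qquad \mathbb E_t[g^2(F-p)^2]\le K^3a+mH .$$
Hence $\mathbb E_t\xi_t^2\le Ca+2mH$, and
$$\mathbb E_t\xi_t+\eta\,\mathbb E_t\xi_t^2\le-H/2+C\eta a .$$
We use two lower bounds on $H$.

- If $F\le2$ and $p>K/4$, then $H/2\ge ap^2/24\ge16P_t$.
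- If $F>2$ and $p\le1$, then $H/2\ge a/6$.

**Case 2: $p>K$.** Either some active coordinate is truncated or $U=p$. In both situations $K\le U\le p$. We always have $gF\le Y_t$ and
$$-U\log(1+\eta g)\le2\eta aU\le2\eta P_t .$$
If $Y_t=1$ and $F\le2$, then $g\ge1/6$, so $-U\log(1+\eta g)\le-\eta K/12$. We may therefore take
$$\xi_t=Y_t+2P_t-\tfrac K{12}Y_t1\{F\le2\}.$$
Since $\mathbb E_t\xi_t^2\le CP_t$,
$$\mathbb E_t\xi_t+\eta\,\mathbb E_t\xi_t^2\le4P_t-16P_t1\{F\le2\}.$$
Because $Ka_h=Ka_{h-1}/4$, the sum of $P_t$ over the times in this case is exactly $E_{h-1}$.

Set $\xi_t=0$ when $\Gamma_t^{(h-1)}=0$. Nonnegativity of $\Phi$ gives $\sum_t\xi_t\ge-\Phi_0/\eta$. Combining this with Lemma SM1.1(i) and the two cases, with probability at least $1-e^{-L}$,
$$16E_h+a_hM_h/6\le4E_{h-1}+C\eta_ha_hT+(\Phi_0+L)/\eta_h .$$
Now $\eta_ha_h=2^{r-h}\epsilon b$ and $1/\eta_h=2^{r-h}/\epsilon$. Thus, with probability at least $1-re^{-L}$, every stage satisfies
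$$16E_h+a_hM_h/6\le4E_{h-1}+2^{r-h}Q,\qquad Q=C\big(\epsilon bT+\min(s,1/b)L/\epsilon\big).$$

Induction from $E_0=0$ gives $E_h\le2^{r-h}Q/8$ and $a_hM_h\le12\cdot2^{r-h}Q$. Since $b=4^{h-r}a_h$, the second bound reads $bM_h\le12\cdot2^{h-r}Q$. Substituting in (SM2.1) yields $\sum_t\mu_t\le25Q$. ∎

## SM3. Proof of Estimation Consistency.

### SM3.1. The good event.

For a series $j$, let $\mathcal G_t^j$ be generated by $\mathcal A_{t-1}$ and $(x_{j't})_{j'\ne j}$. Then $\mathcal G_t^j\subseteq\mathcal A_t\subseteq\mathcal G_{t+1}^j$. Every quantity at time $t$ with a superscript $j\to k$ is $\mathcal G_t^j$-measurable, including when $j=i$. In particular, this holds for
$$w_t=\Gamma_t^{j\to k}\Gamma_t^{j\to k'}.$$

We require the following conclusions for all gates and all indices.

- (E1) Lemma SM1.1(ii) for $I_tY_{tl}$, with filtration $(\mathcal A_t)$.
- (E2) Lemma SM1.1(ii) for $w_t1\{x_{jt}=k\}\pi_{jt}(k')X_{tu}$, with filtration $(\mathcal G_t^j)$, whenever $(\mathrm M_j)$ holds.
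- (E3) Lemma SM1.1(ii) for $\mu_t\in[0,1]$, with filtration $(\mathcal G_t^j)$.
- (E4) Lemma 3.1, whenever it applies.

Each family has at most $m^3dD(R+1)^2$ members, and each member fails with probability at most $2(R+1)e^{-L}$. By the definition of $L$, all hold with probability at least $1-\alpha$. The remainder of this section is deterministic on that event.

### SM3.2. Proof of Theorem 4.1(a) and (b).

Part (a) is (E1).

The constraints (3.2) depend on $\beta$ only through its transition probabilities. Moving a positive row minimum into the intercept preserves these probabilities and lowers $\Omega$, as in [18, Theorem 2]. So $\hat\beta$ is reduced, and $\Delta=\hat\beta-\beta^*\in\mathcal K$.

Since $\Omega(\hat\beta)\le\Omega(\beta^*)$, the triangle inequality gives
$$\Omega(\Delta)\le\sum_j\big(\|\Delta^j\|_F+\|\mathbf Z^{*j}\|_F-\|\hat{\mathbf Z}^j\|_F\big)\le2\sum_{j\in S}\min\big(\|\Delta^j\|_F,\|\mathbf Z^{*j}\|_F\big).\tag{SM3.1}$$
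In particular, $\Omega_{S^c}(\Delta)\le\Omega_S(\Delta)$.

In (3.2), take $r=0$ and let $u$ be the constant coordinate. The counts predicted by $\hat\beta$ and $\beta^*$ lie in $[0,T]$, and their square roots differ by at most $6\sqrt L$. Hence
$$\Big|\sum_t1\{x_{jt}=k\}X_t^\top\Delta_l\Big|\le12\sqrt{LT}.$$
Summing over $k$ handles the constant coordinate of $X_t$, so
$$\Big\|\frac1T\sum_tX_tX_t^\top\Delta_l\Big\|_\infty\le12m\sqrt{L/T}.\tag{SM3.2}$$

Since $\sum_l\|\Delta_l\|_1\le m\tilde\Omega(\Delta)$, it follows that $\sigma^2(\Delta)\le12m^2\sqrt{L/T}\,\tilde\Omega(\Delta)$. On the other hand, the definition of $\hat\phi$ gives
$$s\,\sigma^2(\Delta)\ge\hat\phi^2\big(\|\Delta^0\|_1+\Omega_S(\Delta)\big)^2\ge\hat\phi^2\,\tilde\Omega(\Delta)^2/4 .$$
These two inequalities prove (b). ∎

### SM3.3. Proof of Theorem 4.1(c).

Fix $e=(j,l,k,k')$ and $\beta\in\mathcal C$. Write $v_t=\pi_{jt}(k)\pi_{jt}(k')$ and $\mathrm{err}=|\theta_e(\beta)-\theta_e(\beta^*)|$.

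**Step 1: a bound valid for every gate.** Fix a gate for category $l$, and define
$$W=\sum_tw_tv_t,\qquad A_k(\beta)=\sum_tw_t1\{x_{jt}=k\}\pi_{jt}(k')X_t^\top\beta_l,\qquad B_k(\beta)=\sum_tw_tv_t(X_t^{j\to k})^\top\beta_l .$$

By $(\mathrm M_j)$, we have $\pi_{jt}(k')=X_{t-1}^\top\beta^{(j)}_{k'}$. So $A_k(\beta)$ is a combination over $u$ of the predicted counts in (3.2), with nonnegative weights of total at most $m$. Both $\beta$ and $\beta^*$ lie in $\mathcal C$, and Lemma SM1.2 gives
$$\big|\sqrt{A_k(\beta)}-\sqrt{A_k(\beta^*)}\big|\le6\sqrt{mL}.$$

The variable in (E2) has conditional mean $w_tv_tX_{tu}^{j\to k}$. Applying Lemma SM1.2 with weights $\beta_l$ gives
$$\big|\sqrt{A_k(\beta)}-\sqrt{B_k(\beta)}\big|\le3\sqrt{mL},$$
and the same holds for $\beta^*$. Therefore
$$\big|\sqrt{B_k(\beta)}-\sqrt{B_k(\beta^*)}\big|\le12\sqrt{mL}.$$

This also holds with $k$ and $k'$ exchanged, which leaves $w_t$ and $v_t$ unchanged. The intercept and all other series cancel in the difference
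$$B_k(\beta)-B_{k'}(\beta)=W\theta_e(\beta).$$
With $B^*=B_k(\beta^*)+B_{k'}(\beta^*)$, we conclude that
$$W\cdot\mathrm{err}\le C\big(\sqrt{LB^*}+L\big).\tag{SM3.3}$$

**Step 2: the open gate.** Fix $a$ with $\varphi=\varphi_e(a)>0$, and write $\tau=\tau_a$. For $r=0$, we have $W\ge\varphi T$ and $B^*\le2W$. Since $\mathrm{err}\le2$ always, (SM3.3) gives
$$\mathrm{err}\le C\sqrt{L/(\varphi T)}.\tag{SM3.4}$$

**Step 3: a selective gate.** Let $b=4^{-r}\ge a$ with $r\ge1$, and let $\epsilon=2^{-q}\le\epsilon_0$. By (E3) and (E4),
$$\sum_t\sum_{n=1}^m\pi_{jt}(n)\mu_t^{j\to n}\le2\sum_t\mu_t+18L\le\mathcal E:=C_1\Big(\epsilon bT+\frac{\min(s,1/b)L}{\epsilon}\Big).$$
We take $C_1\ge\max(1,1/\epsilon_0)$, so that $\mathcal E\ge L$.

For $n\in\{k,k'\}$, we have $v_t\le\pi_{jt}(n)$ and $w_t\le\Gamma_t^{j\to n}$. The first term of (3.1) therefore gives
$$B^*\le2KbW+\mathcal E .$$
We also have $1-w_t\le(1-\Gamma_t^{j\to k})+(1-\Gamma_t^{j\to k'})$. Summing over the times counted by $\varphi_e(a)$, the second term of (3.1) gives
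$$W\ge\varphi T-\mathcal E/b .$$

Suppose that $\mathcal E\le b\varphi T/2$. Then $W\ge\varphi T/2$ and $L\le\mathcal E\le bW$, so (SM3.3) yields
$$\mathrm{err}\le C\sqrt{bL/(\varphi T)}.\tag{SM3.5}$$

**Step 4: choice of the gate.** Put $C_2=32C_1^2$ and $b_0=a+C_2\min(\tau,s\tau^2)$. If $b_0>1/4$, then $a+\min(1,\tau,s\tau^2)\ge1/(4C_2)$, and (SM3.4) is the required bound.

Otherwise choose
$$b=4^{-r}\in[b_0,4b_0),\qquad \epsilon=2^{-q}\in\Big(\frac{\varphi}{8C_1},\frac{\varphi}{4C_1}\Big].$$
These indices are among those used in Section 3. Indeed, $\tau^2\le\min(\tau,s\tau^2)\le1/(4C_2)$ in this case. This implies $b\ge\tau^2\ge1/T$ and $\epsilon>T^{-1/2}$, while $b\le1/4$ and $\epsilon\le\min(\epsilon_0,1/4)$.

The choice of $b_0$ ensures that $b\ge C_2\min(s,1/b)\tau^2$. Using $L=\tau^2\varphi^2T$, we obtain
$$\mathcal E\le b\varphi T/4+8C_1^2\min(s,1/b)\tau^2\varphi T\le b\varphi T/2 .$$
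So (SM3.5) applies with $b<4b_0$, and it is the required bound. The good event covers all gates, so we may take the infimum over $a$. ∎

### SM3.4. Proof of Theorem 4.1(d) and Corollary 4.2.

Since $\Delta\in\mathcal K$, each entry satisfies $|\Delta^j_{lk}|\le\max_{k'}|\Delta^j_{lk}-\Delta^j_{lk'}|$. Part (c) therefore gives $\|\Delta^j\|_F\le C\delta_j$ for $j\in S$. Also $\|\mathbf Z^{*j}\|_F\le\sqrt m\,\gamma_j^*$. By (SM3.1),
$$\Omega(\Delta)\le C\sum_{j\in S}\min(\gamma_j^*,\delta_j).$$
The constant coordinate of (SM3.2) gives $|\Delta^0_l|\le12m\sqrt{L/T}+\Omega(\Delta)$. This proves (d).

If $j\notin S$, then $\beta^*$ is a point of $\mathcal C$ with $\mathbf Z^j=0$, so $j\notin\hat S$. If $j\notin\hat S$, some point of $\mathcal C$ has all effects of series $j$ equal to zero. Under $(\mathrm M_j)$, part (c) then gives $|\theta_e(\beta^*)|\le C\delta_e$ for each of them. ∎

## SM4. Proof of Theorem 4.3.

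We use the second moment method for sparse mixtures, as in [11].

**Construction.** Put
$$\kappa=\tfrac1{48},\qquad n=\min(s_0,\lfloor1/\lambda\rfloor),\qquad b_1=\kappa n\lambda^2,\qquad b=a/8+b_1 .$$
Then $nb_1\le\kappa$ and
$$\tfrac1{96}\big(a+\min\{\lambda,s_0\lambda^2\}\big)\le b\le\tfrac14 .$$
Among the series other than $i$, choose a set $J$ of size $\lfloor d/2\rfloor$ and $n$ further disjoint groups, each of size $M=\lfloor d/(3n)\rfloor\ge d/(4n)$.

Let these series be mutually independent and i.i.d. over time, with values in $\{1,2\}$. The probability of the value 1 is $\nu$ in $J$ and $1/(2n)$ in the groups. Any remaining series other than $i$ is constant.

The target starts at 2. From state $x$ it moves to 1 with probability $P(x)$, and to 2 otherwise. Any function
$$P(x)=z+\sum_jc_j1\{x_j=1\},\qquad z,c_j\ge0,\quad z+\sum_jc_j\le1,$$
defines an MTD with $\theta_{e_j}=c_j$. To see this, place $c_j$ in the entries $(1,1)$ and $(2,k)$, $k\ne1$, of $\mathbf Z^j$, and put the remaining mass in the intercept.

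For a choice of one series $j_g$ from each group, set
$$G(x)=a/8+2b_1\sum_{g=1}^n1\{x_{j_g}=1\}.$$
This function has mean $b$, and its coefficients sum to at most $1/4$. Let $\mathcal H_0$ consist of the networks with $P=G$. Let $\mathcal H_1$ consist of those with
$$P(x)=(1-\nu\theta/b)\,G(x)+\theta\,1\{x_j=1\},\qquad j\in J,\qquad \theta=\kappa\min\{1,\lambda\sqrt{b/\nu}\}.$$
Since $b\ge\kappa\lambda^2$, we have $\nu\theta\le\kappa\lambda\sqrt b\le b$. So these are valid MTDs, and they also have mean $b$. The lower bound on $b$ gives $\theta\ge c_0\rho$, which is claim 2.

Under $\mathcal H_0$, the event that no $x_{j_gt}$ equals 1 has probability at least $1/2$, independently over $t$. On this event $P\le a$, whatever the values of the series in $J$. By Hoeffding's inequality, it occurs at least $T/4$ times with probability at least $1-e^{-T/8}$. Since $\nu(1-\nu)\ge\nu/2$, claim 1 follows.

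**Indistinguishability.** Let $\mathbb Q$ be the network with $P\equiv b$. Take two members $P,P'$ of the same family, with likelihood ratios $\Lambda,\Lambda'$ relative to $\mathbb Q$. Independence over the $T+1$ observed transitions gives
$$\mathbb E_{\mathbb Q}[\Lambda\Lambda']=\Big(1+\frac{\operatorname{Cov}(P,P')}{b(1-b)}\Big)^{T+1}.$$

Let $N$ count the groups in which the two members choose the same series. Then
$$0\le\operatorname{Cov}(P,P')\le2b_1^2N/n+\nu\theta^2\,1\{j=j'\},$$
where the last term is absent for $\mathcal H_0$. Moreover,
$$\frac{T+1}{1-b}\le2T,\qquad \frac{4Tb_1^2}{nb}\le4\kappa\log d,\qquad \frac{2T\nu\theta^2}{b}\le2\kappa^2\log d .$$
It follows that $\mathbb E_{\mathbb Q}[\Lambda\Lambda']\le d^{(N+1\{j=j'\})/12}$.

Let $\bar{\mathbb P}$ be the uniform mixture over either family. Averaging over two independent members, and using $n\le d^{1/3}$,
$$1+\chi^2(\bar{\mathbb P},\mathbb Q)\le\Big(1+\frac{d^{1/12}}M\Big)^n\Big(1+\frac{d^{1/12}}{|J|}\Big)\le\exp(7d^{-1/4}).$$
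For $d_0$ large, both mixtures are within $0.05$ of $\mathbb Q$ in total variation. They are then within $0.1$ of each other, which proves claim 3.

Finally, given a confidence set with coverage $0.9$, reject $\mathcal H_0$ when the set contains a parameter with $\theta_{e_j}\ge c_0\rho$ for some $j\in J$. By claim 2, this test errs with probability at most $0.1$ under $\mathcal H_1$. By claim 3, it rejects with probability at least $0.8$ under some member of $\mathcal H_0$, where all these effects are zero. ∎
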